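# Steady States of Random Liouvillians at the Poisson–GUE Crossover and the Critical Power-Law Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady state of an $N$-level Liouvillian of Lindblad form with a GUE Hamiltonian and $r$ complex Ginibre jump operators, $2\le r\le N^2$. The dissipation rate is a fixed multiple of the level spacing of the Hamiltonian. In this window, numerics show a crossover of the steady state from Poisson to GUE statistics. We compare the steady state with the critical power-law random band matrix, a standard model of the Anderson transition, with its sites placed at the energy levels of the Hamiltonian. The observables are the eigenvalues near a random reference point, on the scale of their spacing, together with the energy distributions of the eigenvectors. We prove that, along any subsequence on which both converge, the two limit laws coincide if $r\to\infty$, however slowly. For fixed $r$ they are mutually absolutely continuous, lie within $O(r^{-1/2})$ in total variation, and coincide if either is ergodic. As a consequence, the steady state has level repulsion at every nonzero coupling in the window.

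## 1. Introduction

A quantum system coupled to a memoryless environment relaxes to a steady state $\rho_0$. Prosen and Žnidarič proposed that the level statistics of $\rho_0$ separate regular from chaotic open systems, as those of the Hamiltonian do for closed ones [1]. Random Liouvillians [2–4] provide the reference ensemble for this question.

Sá, Ribeiro and Prosen [4] found numerically that the steady state of a random Liouvillian passes from Poisson to GUE statistics as a function of $N^{1/2}g_{\rm eff}$, where $g_{\rm eff}$ is the effective dissipation strength. The crossover reappears for random Kraus maps, where data for two to ten channels collapse on one curve [5], and for quadratic Liouvillians [6]. Its two ends have simple descriptions. To our knowledge, the statistics in between have not been identified.

A different interpolation between Poisson and GUE statistics comes from localisation theory. The power-law random band matrix (PRBM) has independent Gaussian entries of variance $1/(1+|x-y|^2/b^2)$. It is predicted to sit at an Anderson transition for every $b$, with multifractal eigenvectors and intermediate level statistics [7–10]. It is closely related to the Moshe–Neuberger–Shapiro ensemble [11, 12]. Rigorous work on power-law band matrices includes [13].

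The closest link between the two subjects is due to Parfenov and Burmistrov [14]. For quadratic fermions, at leading order in the inverse number of channels per level, they found a Lorentzian variance profile for the steady state. They derived its mean density when the Lorentzian covers many levels.

The aim of this paper is to prove that the crossover of [4] is governed by the critical PRBM down to individual levels, for as few as two channels. Theorem 1 gives the precise sense. The role of space is played by the energy axis of the Hamiltonian.

Perturbation theory does not suffice for this. At fixed $r$, its first term has dependent, non-Gaussian entries, and its second term has a norm of about $\sqrt N$ level spacings. The usual universality proofs [15, 16] do not apply either. They start from a local law, which is not expected at criticality, and they end at Wigner–Dyson statistics. We show instead that a weak Gaussian perturbation of a block makes local observables as smooth as if they depended on only a few directions in that block. We extract the required Gaussian component from the steady state itself, by a nonlinear version of the reverse heat flow of [17].

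Section 2 defines the two ensembles. Section 3 states the results and reduces them to three propositions. Section 4 proves the central comparison, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Random Liouvillian and power-law ensembles

We use the complex ($\beta=2$) ensemble of [4], in units where the Hamiltonian has bandwidth of order one:

$$
\mathcal L(\rho)=-i[H,\rho]+\gamma\,\mathcal D(\rho),\qquad 
\mathcal D(\rho)=\frac1r\sum_{\ell=1}^r\Big(W_\ell\rho W_\ell^\dagger-\tfrac12\{W_\ell^\dagger W_\ell,\rho\}\Big). \tag{1}
$$

Here $H$ is a GUE matrix and the $W_\ell$ are complex Ginibre matrices. All are independent, with entries of variance $1/N$. In the notation of [4], $\gamma=\sqrt r\,g_{\rm eff}^2$. The crossover window is

$$\gamma=b/N,\qquad b>0\text{ fixed}.$$

In [4] the jump operators are made traceless. This is equivalent to adding to $H$ a matrix of norm $N^{-2+o(1)}$ that depends only on the $W_\ell$. Such a shift changes the law of $H$ by $o(1)$ in total variation, so our results hold for both conventions.

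We work in the eigenbasis of $H$, with eigenvalues $E_x$. We call the indices $x$ sites and place them at $p_x=NE_x$. Set

$$
K_{xy}=\frac1{1+i(p_x-p_y)/b},\qquad S_{xy}=|K_{xy}|^2=\frac1{1+(p_x-p_y)^2/b^2},\qquad s_x=\sum_yS_{xy}.
$$

Let $\mathcal K$ denote entrywise multiplication by $K$. It is an average of conjugations by diagonal unitaries:

$$
\mathcal KX=\int_0^\infty e^{-t}\,e^{-itH/\gamma}Xe^{itH/\gamma}\,dt. \tag{2}
$$

The two matrices to be compared are

$$
Y=\frac{N\rho_0-1}{\varepsilon},\quad \varepsilon=\sqrt{\frac2{rN}},\qquad\text{and}\qquad Y_*=\mathcal KG, \tag{3}
$$

where $G$ is an independent GUE matrix with entries of variance one. Given $H$, the matrix $Y_*$ has independent Gaussian entries of variance $S_{xy}$. It is the critical PRBM on the sites $p_x$, and it does not depend on $r$.

Fix a bounded interval $I$ and draw $\lambda$ uniformly from $I$, independently of everything else. For a Hermitian matrix $X$ with eigenvalues $\lambda_i$ and eigenvectors $\psi_i$, define

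$$
\mathfrak M(X)=\sum_i\delta_{N(\lambda_i-\lambda)}\otimes\mu_i,\qquad \mu_i=\sum_x|\psi_i(x)|^2\,\delta_{E_x}. \tag{4}
$$

This is a random measure on $\mathbb R^2$, taken with the vague topology. Its first marginal is the local eigenvalue process. The mark $\mu_i$ is the energy distribution of the $i$th eigenvector.

**Conventions.** We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Constants may depend on $b$ but never on $N$ or $r$.

The notation $X\prec a$ means that, for all fixed $c,C>0$ and large $N$, we have $|X|\le N^ca$ with probability at least $1-N^{-C}$. A quantity is *negligible* if it is $O(N^{-C})$ with $C$ as large as we wish.

We use two standard facts freely.

- For polynomials of bounded degree in Gaussian variables, all moments are comparable [18].
- A Gaussian series $\sum g_iA_i$ of polynomial dimension has norm $\prec(\|\sum A_iA_i^\dagger\|+\|\sum A_i^\dagger A_i\|)^{1/2}$ [19].

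The $k$-point correlation functions of the $p_x$ are at most $C^k$, by Hadamard's inequality. Hence $\mathbb E\sum_xs_x^2\lesssim N$. Also, with probability $1-o(1)$, we have $\|H\|\le3$ and no unit interval contains more than $\log N$ sites. We call such an $H$ *regular*, and we condition on a regular $H$ unless we say otherwise. Then $\sum_y|K_{xy}|\prec1$.

## 3. Steady-state properties

**Theorem 1.** *Fix $b>0$ and $I$, and let $2\le r=r(N)\le N^2$. The laws of $\mathfrak M(Y)$ and $\mathfrak M(Y_*)$, averaged over $H$, are tight. Suppose that along a subsequence they converge to $\mathsf P$ and $\mathsf P_*$, and that $r\to r_\infty\le\infty$. Then $\mathsf P$ and $\mathsf P_*$ are invariant under translations of the rescaled spectrum, and the following hold.*

1. *If $r_\infty=\infty$, then $\mathsf P=\mathsf P_*$.*
2. *If $r_\infty<\infty$, then $\mathsf P$ and $\mathsf P_*$ are mutually absolutely continuous. Their total variation distance is at most $C(b)/\sqrt{r_\infty}$.*
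3. *If either law is ergodic under translations, then $\mathsf P=\mathsf P_*$.*

Thus, already for $r=2$, the two limits have the same almost sure properties. For example, if averaging along the rescaled spectrum gives a deterministic spacing-ratio distribution for one of them, it gives the same distribution for the other. The same holds for an almost sure fractal dimension of the marks.

Theorem 1 also confirms an observation of [4], that Poisson statistics are not reached at any nonzero coupling in the window.

**Corollary 2.** *In the setting of Theorem 1, let $n(u)$ be the number of pairs of levels at distance less than $u$, per unit length of the rescaled spectrum. Then $n(u)=o(u)$ as $u\to0$, $\mathsf P$-almost surely.*

For a Poisson process of positive intensity, $n(u)$ is linear in $u$. The corollary is proved in Appendix E.

### 3.1. The weak-dissipation expansion

Put

$$
\Gamma_+=\frac1r\sum_\ell W_\ell W_\ell^\dagger,\qquad \Gamma_-=\frac1r\sum_\ell W_\ell^\dagger W_\ell,\qquad Z=\frac{\Gamma_+-\Gamma_-}{\varepsilon},
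$$

and let $\mathcal EX=\mathcal D(X)+X-\mathrm{tr}X$, which has mean zero. For traceless $Y$, the equation $\mathcal L\rho_0=0$ reads

$$
Y=\mathcal K(Z+\mathcal EY). \tag{5}
$$

The matrix $Z$ has the covariance of the traceless GUE:

$$
\mathbb E\,Z_{xy}Z_{uv}=\delta_{xv}\delta_{yu}-\delta_{xy}\delta_{uv}/N. \tag{6}
$$

Iterating (5) leads us to define

$$Z_n=(\mathcal E\mathcal K)^nZ,\qquad Y_n=\mathcal KZ_n,\qquad \tilde Z=\sum_{n\le10}Z_n,\qquad \tilde Y=\mathcal K\tilde Z.$$

Let $\xi$ be an independent standard Gaussian, and set

$$
F^\sharp=\tilde Z-\frac\varepsilon4\{\tilde Z,\tilde Y\}-d+\frac{\xi}{\sqrt N},\qquad D=\frac\varepsilon4\tilde Y^2+d,\qquad F=F^\sharp+D. \tag{7}
$$

The deterministic matrix $d$ is chosen so that $\mathbb EF^\sharp=0$. Since $\mathcal K^{-1}-1$ is a derivation, $\mathcal K^{-1}(\tilde Y^2)=\{\tilde Z,\tilde Y\}-\tilde Y^2$. Therefore

$$
\mathcal KF=\tilde Y-\frac\varepsilon4\tilde Y^2+\frac\xi{\sqrt N}. \tag{8}
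$$

Passing from $\tilde Y$ to $\mathcal KF$ thus only reparametrises the spectrum. This reparametrisation and the subtraction of $D$ together cancel the leading third cumulants.

**Proposition 3.**

(a) *The steady state is unique outside an event of negligible probability. Moreover $\|Y\|\prec1$ and $\|Y-\tilde Y\|\prec N^{-5}$.*

(b) *We have $\mathbb E|F^\sharp_{xy}|^2-1\prec N^{-1}$, and every joint third cumulant of entries of $F^\sharp$ is $\prec N^{-1}$. The covariance matrix of the diagonal of $F^\sharp$ differs from the identity by $\prec N^{-1/2}$ in operator norm.*

(c) *$\mathbb E\|D\|_2^2\lesssim (rN)^{-1}\sum_xs_x^2+o(1)$.*

### 3.2. Proof of Theorem 1

A *local observable* is a function

$$
f(X)=\varphi\Big(\mathrm{Im\,Tr}\,h_j(H)\,\big(N(X-\lambda)-\zeta_j\big)^{-1},\ j=1,\dots,j_0\Big). \tag{9}
$$

Here $\varphi$ is smooth and compactly supported, the $h_j$ are bounded and continuous, and $\mathrm{Im}\,\zeta_j>0$. None of these depends on $N$.

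**Proposition 4.** *For every local observable, uniformly in regular $H$ and in $\lambda$,*

$$|\mathbb Ef(\mathcal KF^\sharp)-\mathbb Ef(Y_*)|\lesssim N^{-1/25}.$$

**Proposition 5.** *With $H$ included in the averages, there are uniformly integrable random variables $J\ge0$ such that $\log J$ is tight, $\mathbb EJ\to1$, and $\mathbb E|J-1|\le C/\sqrt r+o(1)$. For every local observable,*

$$\mathbb Ef(\mathcal KF)=\mathbb E\big[Jf(\mathcal KF^\sharp)\big]+o(1).$$

Propositions 3, 4 and 5 are proved in Appendix A, Section 4 and Appendix D, respectively.

*Proof of Theorem 1.* For any matrix, averaging over $\lambda$ bounds the intensity of the rescaled levels by $1/|I|$. This gives tightness and controls the tails of the Poisson kernels in (9). These kernels span a dense subspace of $L^1(\mathbb R)$, so local observables determine the limit laws.

A translation of the rescaled spectrum shifts $\lambda$ by $O(1/N)$. This changes the law of $\lambda$ by $o(1)$ in total variation, so the limits are translation invariant.

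By (8) and Proposition 3(a), $\mathcal KF$ equals $\phi(Y)$ up to $O_\prec(N^{-5})$, where $\phi(x)=x-\varepsilon x^2/4+\xi/\sqrt N$. On an interval containing $I$ and the spectrum, $\phi'=1+o(1)$. The law of $\phi(\lambda)$ is within $o(1)$ of that of $\lambda$. Hence $\mathfrak M(\mathcal KF)$ also converges to $\mathsf P$.

By Proposition 4, $\mathfrak M(\mathcal KF^\sharp)$ converges to $\mathsf P_*$. Along a further subsequence it converges jointly with $J$ to a pair $(\mathfrak M,J_\infty)$, with $J_\infty>0$ almost surely. Proposition 5 gives

$$\frac{d\mathsf P}{d\mathsf P_*}=\mathbb E[J_\infty\mid\mathfrak M],\qquad \mathbb E|J_\infty-1|\le C/\sqrt{r_\infty}.$$

This proves parts 1 and 2. The density of one invariant law with respect to another is an invariant function. It is constant if either law is ergodic, which proves part 3. ∎

## 4. Comparison of local statistics

This section proves Proposition 4. Fix a small $\delta>0$ and put $\eta=1/N$.

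Let $\partial$ be the matrix of derivatives for which $\mathrm{Tr}(X\partial)$ is the derivative in the direction $X$, extended complex-linearly in $X$. The corresponding derivative with respect to the argument of $\mathcal K$ is $\mathcal A_{xy}=K_{yx}\partial_{xy}$. For a multilinear form $\tau$ on matrices, $\tau(\mathcal A)$ denotes the operator obtained by inserting $\mathcal A$ in every slot. All derivatives of $f$ are bounded by powers of $N$.

### 4.1. Two lemmas

The first lemma lets us integrate by parts under the law of $F^\sharp$ and extract a Gaussian component from it.

**Lemma 6.** *Fix $C$, and let $\Phi$ be a smooth function on Hermitian matrices.*

(a) *Let the coefficients of a $k$-linear form $\tau$ be polynomials of bounded degree in the jump operators. Then*
$$|\mathbb E\,\tau(\partial)\Phi(F^\sharp)|\lesssim(\mathbb E\|\tau\|_2^2)^{1/2}\big(\|\Phi\|_\infty+N^{-C}\|\Phi\|_{C^k}\big).$$

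(b) *There is a random Hermitian matrix $F'$, independent of $G$ and of the choice of $\Phi$, such that*
$$|\mathbb E\Phi(F^\sharp)-\mathbb E\Phi(F'+N^{-\delta/2}G)|\lesssim N^{-C}\|\Phi\|_{C^2}.$$

The second lemma is the smoothing estimate. For a set $B$ of sites with projector $P_B$, a length $1\le w\lesssim N$, and a Hermitian matrix $Y'$, define

$$\Lambda=\eta+P_B/w,\qquad \hat Y=\Lambda^{-1/2}(Y'-\lambda)\Lambda^{-1/2}.$$

**Lemma 7.** *Suppose that*
$$\mathrm{Tr}\,(1+\hat Y^2)^{-1/2}\le N^\delta. \tag{10}$$
*Let $U$ be a GUE matrix on $B$ whose entries have standard deviation $N^{-4\delta}(\eta+1/w)$. Then there is a matrix $\Xi\ge0$ on $\mathbb C^B$ with $\mathrm{Tr}\,\Xi\le wN^{C\delta}$ and the following property. For $1\le j\le3$ and vectors $u_i,v_i\in\mathbb C^B$ of polynomial norm, up to a negligible error,*

$$
\Big|\mathbb E_U\prod_{i\le j}\langle u_i,\partial v_i\rangle\, f(Y'+U)\Big|\lesssim\prod_{i\le j}\|\Xi^{1/2}u_i\|\,\|\Xi^{1/2}v_i\|. \tag{11}
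$$

The lemmas are proved in Appendices B and C.

Differentiating the resolvents in (9) directly gives (11) for every $j$, without averaging, with $\Xi=|Y'-\lambda-i\eta|^{-1}$. That matrix has trace about $N$. Lemma 7 lowers the trace from $N$ to $w$.

Insert orthonormal bases in (11) and apply Cauchy–Schwarz. This shows that a product of traces containing each of $\partial C_1,\dots,\partial C_j$ once, applied to $f$, is bounded by

$$
(\mathrm{Tr}\,\Xi)^j\prod_i\|C_i\|. \tag{12}
$$

To verify (10) we use the counting estimate of [20]. Suppose that the diagonal entries of a Hermitian matrix are independent of each other and of the rest, with densities bounded by $\varrho_x$. Then its eigenvalue counts satisfy

$$
\mathbb E\prod_{k=1}^m\big(\#(I_k)-k+1\big)_+\le\prod_{k=1}^m\Big(|I_k|\sum_x\varrho_x\Big). \tag{13}
$$

To see this, expand the first factor over sites $x$. In the other factors, resample the $x$th diagonal entry, which changes each count by at most one. Then use spectral averaging and induction.

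We interpolate along

$$Y(t)=\mathcal K\big(\sqrt t\,F^\sharp+\sqrt{1-t}\,G\big),\qquad 0\le t\le 1.$$

By Lemma 6(b), in any expectation of a deterministic differential operator applied to $f$, we may assume that $Y(t)$ has an independent summand $N^{-\delta/2}\mathcal KG$. We split this summand into boundedly many independent parts and use them in three ways.

- One part supplies independent diagonal entries. For $|B|\prec w$, estimate (13) gives $\prec TN^{\delta/2}$ eigenvalues of $\hat Y$ in $[-T,T]$ for $T\ge1$. So (10) fails with negligible probability. Taking $B=\emptyset$ and a smooth cutoff, we get $\mathrm{Tr}\,|Y(t)-\lambda-i\eta|^{-1}\prec N^{1+\delta}$ under the original law as well.
- One part supplies the matrix $U$ of Lemma 7 on any set of diameter $O(w)$, because $S_{xy}\gtrsim w^{-2}$ there.
- The other parts allow Gaussian integration by parts. Any chosen occurrences of $\mathcal A$ can be replaced by independent GUE matrices $G_i$, at the cost of a factor $O(N^{\delta/2})$ each.

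### 4.2. The cumulant expansion

Let $\mathcal N$ be the Ornstein–Uhlenbeck number operator of the Gaussian variables in $F^\sharp$. Define multilinear forms by

$$
\mathcal C_1(X)=\mathrm{Tr}(XF^\sharp),\qquad \mathcal C_{k+1}=\big\langle\nabla\mathcal N^{-1}(\mathcal C_k-\mathbb E\mathcal C_k),\ \nabla\mathcal C_1(X_{k+1})\big\rangle .
$$

After symmetrisation, $(k-1)!\,\mathbb E\mathcal C_k$ is the $k$th cumulant $\kappa_k$ of $F^\sharp$ [21]. Repeated Gaussian integration by parts gives

$$
2\frac{d}{dt}\mathbb Ef(Y(t))=\mathbb E\big(\kappa_2(\mathcal A)-\mathrm{Tr}\mathcal A^2\big)f+\sum_{k=3}^{149}\frac{t^{k/2-1}}{(k-1)!}\,\mathbb E\,\kappa_k(\mathcal A)f+t^{74}\,\mathbb E\,\mathcal C_{150}(\mathcal A)f. \tag{14}
$$

For $k\ge2$, the form $\mathcal C_k$ is a mixture, of total weight $O(1)$, of terms

$$
N^{2-k/2}\prod_a\mathrm{tr}(\text{word}_a). \tag{15}
$$

The words contain jump operators, their adjoints and diagonal unitaries, and each $X_i$ occurs exactly once. The same holds for $\kappa_k$, with no jump operators in the words.

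We prove this by induction. By (2) and (7), $\mathcal C_1$ is such a mixture, with weight $O(\sqrt r)$ and with all channel labels averaged. The term $d$ drops out of later steps, and $\xi$ contributes only $N\,\mathrm{tr}X_1\,\mathrm{tr}X_2$ to $\mathcal C_2$.

Contracting a letter $W_\ell$ with a letter $W_\ell^\dagger$ either splits one normalised trace into two, or merges two with a factor $N^{-2}$. So $\mathcal N$ preserves the class. On polynomials of bounded degree, $\mathbb E$ and $\mathcal N^{-1}(1-\mathbb E)$ are polynomials in $\mathcal N$, so they preserve it too.

Finally, pairing with $\nabla\mathcal C_1$ merges two traces and identifies two channel labels. This contributes the factor $\sqrt r\,N^{3/2}\cdot N^{-2}r^{-1}=(rN)^{-1/2}$, and (15) follows.

### 4.3. Bounds on the terms

From now on we omit factors $N^{C\delta}$, where $C$ is absolute.

Call each occurrence of $\mathcal A_{xy}$ a *leg*. Decompose each leg with a smooth dyadic partition of unity $\chi_w(p_x-p_y)$, $w=1,2,4,\dots$. It suffices to treat one choice of scales $w_i$. A leg is *long* if $w_i>N^{0.9}$, and *short* otherwise.

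As a function of $p_x-p_y$, the kernel $\chi_wK$ is the Fourier transform of a measure of mass $O(1/w)$. So in (12) a leg of scale $w_i$ costs $\mathrm{Tr}\,\Xi/w_i$. A leg that has been integrated by parts becomes a Gaussian band matrix of norm $\prec\sqrt{w_i}$.

Integrating all legs by parts bounds a term by the Hilbert–Schmidt norm of its tensor. We call this the *HS bound*. It also holds for the random tensor $\mathcal C_{150}$: use Lemma 6(a) when $t\ge1/2$, and the summand $\sqrt{1-t}\,G$ when $t<1/2$.

**The remainder.** The Hilbert–Schmidt norm of a form is the root mean square of its value on independent GUE matrices. For (15) it is at most $N^2\prod_i(w_i/N)^{1/2}$. If at least 50 legs are short, this is at most $N^{-1/2}$.

Otherwise use (12) with $\mathrm{Tr}\,\Xi\le N$. This gives $N^{2-75}N^{50}N^{15}=N^{-8}$.

**Terms with several cycles.** In a term of $\kappa_k$ with $k\ge3$, let $m$ be the number of traces that contain legs. Each such trace is a closed cycle of sites. A cycle with scales $w_1\ge w_2\ge\dots\ge w_l$ has $\prec Nw_2\cdots w_l$ index choices. The HS bound is therefore

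$$
N^{2-m}\prod{}'\,(w_i/N)^{1/2}, \tag{16}
$$

where the product omits the longest leg of each cycle.

For $m\ge2$, this is at most $N^{-1/20}$, unless $m=2$ and every leg in the product is long. In that case at most one cycle consists of a single leg, and the other $k'\ge2$ legs are long. Integrate the single leg by parts if it is present, which costs $\sqrt N$. Apply (12) with $\mathrm{Tr}\,\Xi\le N$ to the others. The result is

$$N^{-k/2+0.1k'+(k-k')/2}=N^{-0.4k'}.$$

**One cycle with $k\ge4$.** Order the scales as $w=w_1\ge w_2\ge\dots\ge w_k$. Since the cycle closes, $w_2\asymp w$. By (16), the term is at most $w^{3/2}N^{-1/2}$.

For two further bounds, restrict one index to an interval of length $w$. There are $O(N/w)$ such intervals, and the whole cycle then lies in a set $B$ of diameter $O(w)$. Keep the $j$ longest legs and integrate the others by parts. Then apply Lemma 7 and (12), conditionally on everything except $U$. This gives

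$$
N^{1-k/2}\,\frac Nw\,\prod_{i\le j}\frac w{w_i}\,\prod_{i>j}\sqrt{w_i}\ \lesssim\ 
\begin{cases}w_3/w,&j=2,\\ w_3^{-1/2},&j=3.\end{cases}
$$

The smaller of these two is at most $w^{-1/3}$. So the term is at most

$$\min\big(w^{3/2}N^{-1/2},\,w^{-1/3}\big)\le N^{-1/11}.$$

**The third cumulant.** The terms with $m\ge2$ were treated above, and their coefficients are $O(N^{-3/2})$. By Proposition 3(b), what remains is

$$\sum_{x,y,z} c_{xyz}\,\mathcal A_{xy}\mathcal A_{yz}\mathcal A_{zx},\qquad c_{xyz}\prec N^{-1}.$$

Its HS bound is $wN^{-1/2}$.

Now localise as before, and apply (11) to coordinate vectors, so that $\partial_{xy}$ costs $(\Xi_{xx}\Xi_{yy})^{1/2}$. With $j=3$ we get $N^{-1}(N/w)\,w^3/(w^2w_3)=1/w_3$. With $j=2$ we get

$$
N^{-1}\,\frac Nw\,w^{-2}\,\mathrm{Tr}\,\Xi\sum_{|p_x-p_z|\le2w_3}(\Xi_{xx}\Xi_{zz})^{1/2}\lesssim \frac{w_3}w .
$$

The term is therefore at most $\min(wN^{-1/2},w^{-1/2})\le N^{-1/6}$.

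**The second cumulant.** By (15) and Proposition 3(b),

$$
\kappa_2(\mathcal A)-\mathrm{Tr}\mathcal A^2=\sum_{x\ne y}c_{xy}\mathcal A_{xy}\mathcal A_{yx}+\sum_{x,y}c'_{xy}\mathcal A_{xx}\mathcal A_{yy},
$$

with $c_{xy}\prec N^{-1}$, $c'_{xx}\prec N^{-1}$ and $\|c'\|\prec N^{-1/2}$.

For the first sum, the HS bound is $(w/N)^{1/2}$ and Lemma 7 gives $1/w$. The smaller is at most $N^{-1/3}$.

By (15), $c'$ is a diagonal matrix plus a mixture of rank-one matrices whose entries have modulus $1/N$. Hence $\|c'\|_1\prec1$. The HS bound for the second sum is then

$$\|c'\|_2\le(\|c'\|\,\|c'\|_1)^{1/2}\prec N^{-1/4}.$$

Every term in (14) is thus $O(N^{-1/20+C\delta})$, uniformly in $t$. Taking $\delta$ small proves Proposition 4. ∎

## 5. Conclusions

When the dissipation rate is comparable to the level spacing, the steady state of the complex random Liouvillian is locally described by the critical power-law ensemble on the energy axis of its Hamiltonian. The coupling of that ensemble is $b=\sqrt r\,Ng_{\rm eff}^2$.

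The limit laws are equal when the number of channels grows, and they have the same null sets for every fixed $r\ge2$. Almost sure predictions for the limit of the power-law ensemble on these sites, such as multifractality of the marks, therefore become predictions for the steady state.

We have not proved those predictions. Nor have we proved that $\mathsf P_*$ is independent of the subsequence, or that it is ergodic. Ergodicity would give equality in Theorem 1 for every fixed $r\ge2$.

Two cases of [4] lie outside our argument. For $r=1$ the expander estimate of Appendix B fails. For the real ensemble the covariance (6) changes, and the reference ensemble would have to change with it.

## Appendices

Appendix A controls the expansion of the steady state. Appendices B and C prove the two lemmas of Section 4. Appendix D removes the correction $D$, and Appendix E proves level repulsion.

## Appendix A. Proof of Proposition 3

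Outside an event of negligible probability, all $\|W_\ell\|\le3$. Then $\mathcal E$ is bounded for both the operator norm and the Hilbert–Schmidt norm. Its kernel, defined by $(\mathcal EX)_{xy}=\sum_{u,v}\mathcal E^{xy}_{uv}X_{uv}$, is

$$
\mathcal E^{xy}_{uv}=\frac1r\sum_\ell :\!(W_\ell)_{xu}\overline{(W_\ell)_{yv}}\!:\,-\,\tfrac12(\Gamma_--1)_{xu}\delta_{vy}-\tfrac12\delta_{xu}(\Gamma_--1)_{vy}, \tag{A.1}
$$

where colons denote subtraction of the mean. We also use

$$\mathcal E^\perp=\mathcal E-\frac\varepsilon4\{Z,\cdot\}.$$

Its kernel is (A.1) with $\Gamma_-$ replaced by $(\Gamma_++\Gamma_-)/2$.

**Convergence.** Let $|\mathcal K|^{1/2}$ denote entrywise multiplication by $|K_{xy}|^{1/2}$. On Hilbert–Schmidt space,

$$
\big\||\mathcal K|^{1/2}\mathcal E\,|\mathcal K|^{1/2}\big\|+\big\||\mathcal K|^{1/2}\mathcal E^\perp|\mathcal K|^{1/2}\big\|\prec N^{-1/2}. \tag{A.2}
$$

To prove this, put $k_y=\mathrm{diag}_x|K_{xy}|^{1/2}$. A multiplication term in (A.1) gives a direct sum of matrices $k_y(\Gamma_\pm-1)k_y$. Each has Hilbert–Schmidt norm $\prec N^{-1/2}$.

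For the first term of (A.1), treat one channel at a time. By Gaussian decoupling [22], we may replace one factor $W$ by an independent copy $\check W$. Given $\check W$, the operator is a Gaussian series in $W$. Its two variance matrices have norm at most

$$N^{-1}\|\check W\|^2\Big\|\sum_uk_u^2\Big\|\prec N^{-1}.$$

This proves (A.2).

It follows that $1-\mathcal E\mathcal K$ is invertible, so (5) has the unique solution $\sum_nY_n$. Since $Z_{xy}\prec1$, we have $\|Y_0\|\prec1$ and

$$
\|Y_n\|_2\le\big\||\mathcal K|^{1/2}Z_n\big\|_2\prec N^{(1-n)/2}, \tag{A.3}
$$

with geometric decay in $n$. This proves part (a).

**Entries.** Write $\mathrm{sd}$ for standard deviation. For a deterministic $\theta$ with $\|\theta\|_2=1$, formula (A.1) gives

$$
\mathbb E|(\mathcal E^*\theta)_{uv}|^2\lesssim N^{-2}+N^{-1}\big[(\theta\theta^\dagger)_{uu}+(\theta^\dagger\theta)_{vv}\big]. \tag{A.4}
$$

Hence $\||\mathcal K|^{1/2}\mathcal E^*\theta\|_2\prec N^{-1/2}$. By (A.2), $\|(\mathcal E\mathcal K)^{*j}\theta\|_2\prec N^{-j/2}$. The Gaussian Poincaré inequality and the product rule now give

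$$
\mathrm{sd}\langle\theta,Z_n\rangle\prec N^{-n/2}+\sum_{j<n}N^{-(j+1)/2}\big(\mathbb E\|Y_{n-1-j}\|^2\big)^{1/2}. \tag{A.5}
$$

Next regard $Z_{uv}$ and $\mathcal E^{xy}_{uv}$ as quadratic forms in standard Gaussians. The form $Z_{uv}$ has operator norm $O(N^{-1/2})$. The form $\mathcal E^{xy}_{uv}$ has trace norm $O(N^{-1}+\delta_{ux}+\delta_{vy})$. A joint cumulant of quadratic forms is a sum of traces of their products. So, for any index pairs $e_1,\dots,e_j$,

$$
\sum_{u,v}|K_{uv}|\,\big|\kappa(\mathcal E^{xy}_{uv},Z_{uv},Z_{e_1},\dots,Z_{e_j})\big|\prec N^{-(j+1)/2}. \tag{A.6}
$$

The same holds for $\mathcal E^\perp$.

By (A.5), and by (A.6) with $j=0$, the entries of $Z_1$ are $\prec N^{-1/2}$. Thus $\|Y_1\|\prec N^{-1/2}$. For $n\ge2$, estimates (A.3)–(A.5) give

$$(Z_n)_{xy}\prec N^{-1/2},\qquad \mathrm{sd}\,(Z_n)_{xy}\prec N^{-1}.$$

Since $\mathcal E$ is centred, for $n\geq2$ we also have

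$$
|\langle\theta,\mathbb EZ_n\rangle|\le\sum_{u,v}|K_{uv}|\;\mathrm{sd}(\mathcal E^*\theta)_{uv}\;\mathrm{sd}(Z_{n-1})_{uv}\prec N^{-1/2}.
$$

We can therefore write

$$
F^\sharp=Z+\frac\xi{\sqrt N}+Z^\perp+R-d,\qquad Z^\perp=\mathcal E^\perp Y_0,
$$

where

$$
R=\sum_{n=2}^{10}Z_n-\frac\varepsilon4\big(\{\tilde Z,\tilde Y\}-\{Z,Y_0\}\big).
$$

The last term of $R$ has entries $\prec N^{-1}$. All means are diagonal, by invariance under diagonal unitaries. Thus

$$
Z^\perp_{xy}\prec N^{-1/2},\qquad \mathrm{sd}\,R_{xy}\prec N^{-1},\qquad\|\mathbb ER\|_2\prec N^{-1/2}. \tag{A.7}
$$

**Cumulants.** The symmetry $W_\ell\leftrightarrow W_\ell^\dagger$ reverses the sign of $Z$ and preserves $\Gamma_++\Gamma_-$. So the third cumulants of $Z$ vanish, and $Z$ is uncorrelated with $\Gamma_++\Gamma_-$. The second fact gives

$$
\mathrm{Cov}\big(Z_e,(\mathcal E^\perp)^{xy}_{uv}\big)=O(1/N). \tag{A.8}
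$$

This is the reason for the coefficient $\varepsilon/4$ in (7).

By (A.7), only two kinds of second and third cumulants remain to be bounded. The first is $\kappa(Z_e,Z^\perp_{xy})$, which is $\prec N^{-1}$ by (A.6) with $j=1$.

The second is $\kappa(Z_e,Z_{e'},Z^\perp_{xy})$. It consists of a sum bounded by (A.6) with $j=2$, and of two sums of the form

$$\sum_{u,v}K_{uv}\,\mathrm{Cov}(Z_e,Z_{uv})\,\mathrm{Cov}\big(Z_{e'},(\mathcal E^\perp)^{xy}_{uv}\big).$$

These are $O(1/N)$ by (6) and (A.8).

Finally, let $\theta$ be diagonal with $\|\theta\|_2=1$. Then $\mathrm{sd}\langle\theta,Z^\perp+R\rangle\prec N^{-1/2}$. For $Z_1$ this is (A.5), and for $R$ it follows from (A.7). For the remaining term, apply the Poincaré inequality to

$$\frac\varepsilon4\{Z,Y_0\}_{xx}=\frac\varepsilon2\sum_uS_{xu}|Z_{xu}|^2.$$

Since $Z+\xi/\sqrt N$ has the covariance of $G$, part (b) follows.

**The size of $D$.** Wick's rule gives

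$$\mathbb EZ^\perp=\frac\varepsilon{2N}\Big(1-\sum_xs_x\Big)\cdot 1.$$

With (A.7), this bounds $\|d\|_2^2$ as required. Fourth cumulants of entries of $Z$ are $O(1/N)$. With (6), this gives $\mathbb E\,\mathrm{Tr}Y_0^4\lesssim\sum_xs_x^2$. Also $\|\tilde Y^2-Y_0^2\|_2\prec1$. This proves part (c). ∎

## Appendix B. Proof of Lemma 6

Write $W_\ell=(W'_\ell+iW''_\ell)/\sqrt2$ with independent GUE matrices, and condition on the $W'_\ell$. Let $\omega$ be the standard Gaussian vector formed by $\xi$ and the coordinates of the $\sqrt N\,W''_\ell$. Here and in Appendix D, $\nabla$ is the derivative in $\omega$, and $\nabla^*u=\langle\omega,u\rangle-\mathrm{div}\,u$ is its adjoint.

**A right inverse.** The map $L\omega=Z+\xi/\sqrt N$ is linear. The operator $LL^*$ fixes the identity matrix, and on traceless matrices it equals

$$\frac1{2r}\sum_\ell[W'_\ell,[W'_\ell,\cdot\,]].$$

We claim that $LL^*\ge c>0$ outside an exponentially small event.

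For two independent Haar unitaries, the map $X\mapsto\sum_{\ell\le2}(U_\ell XU_\ell^\dagger+U_\ell^\dagger XU_\ell)$ on traceless matrices has norm tending to $2\sqrt3$ ([23], and Theorem 2 of [24]). Hence

$$\sum_{\ell\le2}\|[U_\ell,X]\|_2^2\ge(4-2\sqrt3-o(1))\|X\|_2^2.$$

Give $U_\ell$ and $W'_\ell$ the same eigenvectors and order their eigenvalues, as in [25]. Then $\|U_\ell-e^{2\pi iF_{\rm sc}(W'_\ell)}\|\to0$, where $F_{\rm sc}$ is the semicircle distribution function. Since $F_{\rm sc}$ is Lipschitz, with probability tending to one we have

$$\sum_{\ell\le2}\|[W'_\ell,X]\|_2^2\ge c\|X\|_2^2\quad\text{for all traceless }X.$$

The square root of the best constant is a Lipschitz function of the $W'_\ell$. Gaussian concentration therefore makes the failure probability exponentially small. Grouping the channels in pairs proves the claim. We discard the exceptional event, together with the event that some $\|W'_\ell\|>3$.

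Let $\mathcal U$ be the projection onto traceless matrices followed by $\mathcal E^\perp\mathcal K$. By (A.2), $\|\mathcal U^2\|\prec N^{-1/2}$. Differentiating (7) and using Appendix A gives, in operator norm,

$$
\nabla F^\sharp=(1+\mathcal U)L+O_\prec(N^{-1/2}),\qquad \|\nabla D\|\prec N^{-1/2}, \tag{B.1}
$$

$$
\|\nabla^jF^\sharp\|+\|\nabla^jF\|\prec\varepsilon^{j-1}\qquad(j\ge1). \tag{B.2}
$$

Define

$$M_0=L^*(LL^*)^{-1}(1-\mathcal U),\qquad \Delta=1-\nabla F^\sharp M_0,\qquad M=M_0\sum_{j<n}\Delta^j.$$

Then $\|\Delta\|\prec N^{-1/2}$ and

$$\nabla F^\sharp\,M=1-\Delta^n. \tag{B.3}$$

The operator $M$ is a polynomial in $\omega$, and $\|M\|$ has bounded moments. We take $n$ large and fixed.

**Part (a).** By (B.3), one derivative can be removed from $\Phi$ by replacing $\tau$ with $\nabla^*(M\tau)$, up to a negligible error. On polynomials of bounded degree, $\nabla^*$ is bounded in $L^2$ independently of the dimension. Multiplication by $M$ is also bounded, by Hölder's inequality and comparability of moments. Repeat this $k$ times.

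**Tame polynomials.** Call a tensor *tame* if every splitting of its indices into two nonempty groups gives a matrix of norm $O(1)$. Call an operator-valued polynomial of bounded degree in $\omega$ tame if all its Wiener chaos kernels are tame. We need four facts.

1. *Products of tame polynomials are tame.* By the product formula, each kernel of the product is a sum of contractions of two tame tensors. In each contraction at least one index is contracted, and each tensor keeps a free index. Given a splitting of the free indices into inputs and outputs, one tensor therefore has an input while the other has an output. The resulting matrix is a composition of two bounded matrices.

2. *If $T$ is tame, so is $\nabla(\nabla^*T)$.* These operations only relabel and symmetrise indices.

3. *$\nabla F^\sharp$ and $M$ are tame.* The kernel of multiplication by $W''_\ell$ is the trilinear form $N^{-1/2}\mathrm{Tr}(X_1X_2X_3)$, and all its splittings have norm one. By (2) and fact 1, $\nabla F^\sharp$ is a bounded mixture of sums $r^{-1/2}\sum_\ell T_\ell$, apart from its constant $\xi$ component. Each $T_\ell$ is tame and has its input in channel $\ell$. These input spaces are orthogonal, so the sum is tame. Fact 1 then covers $\mathcal U$ and $M$.

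4. *A tame polynomial with a matrix-valued input or output has Hilbert–Schmidt norm $O(N)$ in every moment.* The same holds after applying $\nabla^*$. To see this, split off the matrix index, which has dimension $N^2$.

**Part (b).** We construct $F_s=F^\sharp+\sum_{j=1}^ns^jF_j$ together with

$$Q_s=(\nabla F_s-\nabla F^\sharp)M,\qquad M_s=M\sum_{i<n}(-Q_s)^i.$$

Let $(j+1)F_{j+1}$ be the coefficient of $s^j$ in $-\frac12\nabla^*M_s$. That coefficient involves only $F_1,\dots,F_j$, so the definition is recursive. By facts 1–3, every $\nabla F_j$ is tame, and so is every coefficient of $M_s$.

By (B.3) and fact 4, for $s\le N^{-\delta}$,

$$
\nabla F_s\,M_s=1+O\big(Ns^n+N^{1-n/3}\big),\qquad \partial_sF_s=-\tfrac12\nabla^*M_s+O(Ns^n).
$$

The errors are measured in moments of the Hilbert–Schmidt norm. Integration by parts in $\omega$ and in $G$ gives

$$
\frac d{ds}\mathbb E\Phi(F_s+\sqrt s\,G)=\tfrac12\,\mathbb E\,\mathrm{Tr}\big[\mathrm{Hess}\,\Phi\cdot(1-\nabla F_sM_s)\big]+O(Ns^n)\|\Phi\|_{C^1}.
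$$

For large $n$ this is $O(N^{-C})\|\Phi\|_{C^2}$. Take $F'=F_s$ at $s=N^{-\delta}$. ∎

## Appendix C. Proof of Lemma 7

The idea is to compensate a perturbation by changing a few components of $U$, so that the effective Hamiltonian of the resonant states stays fixed.

Set $p=N^\delta$, $q=p^2$, $\sigma=p^{-4}$ and $\Theta=\eta\Lambda^{-1}$. Then $\Theta=1$ outside $B$, and $(2N)^{-1}\le\Theta\le1$. After rescaling by $\Lambda$, the matrix $U$ becomes a GUE matrix $V$ on $B$ with entries of standard deviation $\sigma$. Define

$$\mathsf K=\eta(Y'+U-\lambda)^{-1}=\Theta^{1/2}(\hat Y+V)^{-1}\Theta^{1/2}.$$

By the resolvent identity, $f$ is a function of the contraction $(1-i\mathsf K)^{-1}$. Its derivatives along any family of Hermitian matrices are controlled by the trace norms of the derivatives of this contraction. Our bounds will be uniform, so singular cases follow by continuity.

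**Resonant states.** Let $P=1_{[-1,1]}(\hat Y)$ and $Q=(1-P)\hat Y^{-1}$. Then $\|Q\|\le1$, and (10) gives $\mathrm{rank}\,P\le2p$ and $\|Q\|_1\le2p$. Put

$$T=V(1+QV)^{-1},\qquad A=\Theta^{1/2}QP_B.$$

The matrix $T$ is Hermitian and supported on $B$. The Schur complement formula gives

$$
\mathsf K=\mathsf K_1+\mathsf t\,\mathsf m^{-1}\mathsf t^\dagger, \tag{C.1}
$$

where

$$
\mathsf K_1=\Theta^{1/2}Q\Theta^{1/2}-ATA^\dagger,\qquad \mathsf t=\Theta^{1/2}P-ATP,\qquad \mathsf m=P(\hat Y+T)P.
$$

Let $a_j$ be the singular values of $A$, so that $\sum a_j^2\le2p$. Let $c$ be the smallest number with

$$c\ge1/N,\qquad \sum_j\min(a_j^2/c^2,1)\le q.$$

Then $c\le1$. Let $\hat A$ be $A$ with its singular values capped at $c$. Thus $\hat A=C_0A$ for a contraction $C_0$.

Let $\Pi$ be the projector in $\mathbb C^B$ onto the span of $P_B\,\mathrm{Ran}P$ and the right singular vectors of $A$ with $a_j\ge c$. Its rank is at most $2p+q$, and $A(1-\Pi)=\hat A(1-\Pi)$. Define

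$$
\Xi_0=\Pi+P_B|Q|P_B+c^{-2}\hat A^\dagger\hat A.
$$

Then $\|\Xi_0\|\le3$ and $\mathrm{Tr}\,\Xi_0\lesssim q$. The objects $P$, $Q$, $\hat A$, $\Pi$ and $\Xi_0$ do not depend on $V$.

Write $|X|_\infty$ and $|X|_1$ for the operator and trace norms of $\Xi_0^{1/2}X\Xi_0^{1/2}$. Since $P_B|Q|P_B\le\Xi_0$, the series for $T(V)$ converges when $|V|_\infty\le\frac12$. There $|T-V|_\infty\lesssim|V|_\infty^2$, and the derivatives of $T$ are bounded multilinear maps for $|\cdot|_1$.

**A good event.** Outside an event of negligible probability,

$$
|V|_\infty\le p^{-7/4},\qquad \|\mathsf tu\|\ge2\sigma c\|u\|\quad\text{for all }u\in\mathrm{Ran}P. \tag{C.2}
$$

The first bound holds because $|V|_\infty\prec\sigma\,\mathrm{Tr}\,\Xi_0\lesssim p^{-2}$. For the second, let $\|u\|=1$ and $v=P_Bu$. There are three cases.

*Case $c=1/N$.* We have $\mathsf tu=\Theta^{1/2}(u-QTu)$ and $QTu\perp u$. So $\|\mathsf tu\|\ge(2N)^{-1/2}$.

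*Case $\|v\|\le\frac12$.* Here $\|\Theta^{1/2}u\|\ge\sqrt3/2$, while $\|ATv\|\lesssim|V|_\infty$.

*Remaining case.* Now $\|\hat A\|_2^2=qc^2$ and $\|\hat A\|\le c$. Applying $C_0$ gives

$$\|\mathsf tu\|\ge\|C_0\Theta^{1/2}u-\hat AVv\|-O(cp^{-7/2}).$$

The Gaussian vector $\hat AVv$ has total variance at least $\sigma^2c^2q/4$, and its covariance has norm $O(\sigma^2c^2)$. By Gaussian concentration, the first term is $\gtrsim\sigma c\sqrt q=cp^{-3}$ except with probability $e^{-c'q}$. An $N^{-2}$-net of the unit sphere of $\mathrm{Ran}P$ has $e^{O(p\log N)}$ points. A union bound completes the proof of (C.2).

Choose a smooth cutoff $\chi(V)$ with polynomially bounded derivatives. It equals one on (C.2) and is supported where (C.2) holds up to a factor two.

**Change of variables.** Write $V=V_0+V_1$ with $V_1=\Pi V\Pi$. The two parts are independent. For a small Hermitian $X$ supported on $B$, define $V_1(X)=\Pi V_1(X)\Pi$ by

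$$
\Pi\,T\big(V_0+V_1(X)+X\big)\,\Pi=\Pi\,T(V)\,\Pi. \tag{C.3}
$$

The derivative of the left side in $V_1$ is $\dot V\mapsto\Pi(1-TQ)\dot V(1-QT)\Pi$. On the support of $\chi$ it is within $O(|V|_\infty)$ of the identity. The implicit function theorem therefore applies, in a space of dimension $O(q^2)$.

Call a function of $X$ *controlled* if its derivatives of orders one to three at $X=0$, in directions $X_i$, have trace norm at most $p^C\prod_i|X_i|_1$. Then $V_1(X)$ is controlled. So are the Jacobian determinant of $V_1\mapsto V_1(X)$ and the ratio of Gaussian densities,

$$\exp\big[(\|V_1\|_2^2-\|V_1(X)\|_2^2)/2\sigma^2\big].$$

Make this change of variables in the expectation of $f$ at $V+X$, on the part selected by the transported cutoff. The derivatives of the complementary part at $X=0$ are negligible, because they are polynomially bounded and vanish on (C.2).

**Smoothness after compensation.** It remains to show that $(1-i\mathsf K)^{-1}$ is controlled along (C.3).

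Along (C.3) the matrix $\mathsf m$ is constant. The matrix $\mathsf K_1$ is bounded and controlled, since $A^\dagger A\le\Xi_0$. Because $\Pi T\Pi$ is constant,

$$\mathsf t(X)-\mathsf t(0)=-\hat A\,\big(T(X)-T(0)\big)P.$$

This is $c$ times a controlled function.

By (C.2), $\mathsf t(0)$ has a left inverse of norm at most $1/(\sigma c)$. Hence $\mathsf t(X)=\mathsf g(X)\,\mathsf t(0)$, where $\mathsf g(0)=1$ and $\mathsf g$ is controlled. By (C.1),

$$
1-i\mathsf K=\mathsf g\Big[\mathsf g^{-1}(1-i\mathsf K_1)(\mathsf g^\dagger)^{-1}-i\,\mathsf t(0)\,\mathsf m^{-1}\mathsf t(0)^\dagger\Big]\mathsf g^\dagger .
$$

The only possibly large term in the bracket does not depend on $X$. At $X=0$ the inverse of the bracket has norm at most one. So $(1-i\mathsf K)^{-1}$ is controlled, and so is $f$.

Undoing the rescaling multiplies each direction by $(\eta+1/w)^{-1}\le w$. This proves (11) with $\Xi=p^Cw\,\Xi_0$. ∎

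## Appendix D. Proof of Proposition 5

We realise the correction $D$ by a displacement of $\omega$ of length $O(1)$. Put $v_0=0$ and

$$e_j=F(\omega+v_j)-F^\sharp(\omega),\qquad v_{j+1}=v_j-M_0e_j.$$

Then $e_0=D$, and (B.1) and (B.2) give $\|e_j\|_2\prec N^{-j/2}$. Thus $v=v_{20}$ is a polynomial of bounded degree with

$$F(\omega+v(\omega))=F^\sharp(\omega)+O_\prec(N^{-10}). \tag{D.1}$$

We have $v=-M_0D+O_\prec(N^{-1/2})$. The error term is a polynomial, so its derivatives are also $\prec N^{-1/2}$. By (B.1), (B.2) and $\|\nabla^jM_0\|\prec\varepsilon^j$, every derivative of $v$ of order at least one has operator norm $\prec N^{-1/2}$.

Average Proposition 3(c) over $H$. Since $v$ has bounded degree, this gives

$$
\mathbb E\big[\,|v|^2+(\nabla^*v)^2+\|\nabla v\|_2^2\,\big]\le C/r+o(1). \tag{D.2}
$$

Let $\Omega$ be the event that $H$ and the $W_\ell'$ are not exceptional, that $|v|\le\log N$, and that $\|\nabla v\|\le\frac12$ within distance $10\log N$ of $\omega$. By Taylor's formula, its probability tends to one.

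The map $\omega\mapsto\omega'=\omega+v(\omega)$ is injective on $\Omega$. By the contraction principle, a Gaussian point $\omega'$ has a preimage in $\Omega$ with probability tending to one. That preimage satisfies $|\omega-\omega'|\le2|v(\omega')|$.

As in Ramer's formula [26], put

$$J=1_\Omega\,\det(1+\nabla v)\,\exp\big(-\langle\omega,v\rangle-|v|^2/2\big).$$

The change of variables formula gives, for bounded $\Phi$,

$$\mathbb E[J\,\Phi(\omega+v)]=\mathbb E\Phi(\omega)+o(1)\|\Phi\|_\infty. \tag{D.3}$$

In particular $\mathbb EJ\to1$. On $\Omega$,

$$\log J=-\nabla^*v-|v|^2/2+O(\|\nabla v\|_2^2).$$

By (D.2), $\log J$ is tight, and

$$\mathbb E|J-1|=2\,\mathbb E(1-J)_++o(1)\le C/\sqrt r+o(1).$$

For uniform integrability, we show that $\log J$ is also tight under the measure weighted by $J$. Under that measure, the law of $\omega'$ is dominated by the Gaussian law. By (D.2), the polynomials $v$, $\nabla v$ and $\nabla^*v$, and all their derivatives, are tight at $\omega'$. So is $|\omega-\omega'|$. Taylor's formula makes them tight at $\omega$.

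The identity in Proposition 5 now follows from (D.1) and (D.3). ∎

## Appendix E. Proof of Corollary 2

By Theorem 1 it suffices to prove the statement under $\mathsf P_*$. We work at finite $N$, with the rescaled levels $t_i$ of $Y_*$. For a pair of levels with midpoint $m$, let

$$\Sigma=\sum_j(m-t_j)^{-2},$$

summed over the other levels. Let $u\le a\le1$. We count the pairs with gap less than $u$, per unit length, in two groups.

*Pairs with $\Sigma>a^{-2}$.* The indicator of this condition is at most $C\sum_{k\ge0}4^{-k}\nu_k$, where $\nu_k$ counts the other levels within $2^ka$ of $m$. By (13) with three intervals, the expected number of such pairs is $O(ua)$.

*Pairs with $\Sigma\le a^{-2}$.* Since $S_{xy}\gtrsim N^{-2}$, the matrix $Y_*$ has an independent GUE summand with entries of variance $c/N^2$. Given the rest, the joint density of the $t_i$ is proportional to

$$\prod_{i<j}(t_i-t_j)^2\,e^{-C\sum t_i^2}\,\Psi(t).$$

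Here $\Psi$ is the Harish-Chandra–Itzykson–Zuber integral, which is symmetric and convex.

Fix $m$ and the other levels, and vary the gap $g\in[0,a]$. Then $\Psi$ is nondecreasing in $g$. Because $\Sigma\le a^{-2}$, the remaining factors are comparable to a constant times $g^2$. So gaps below $u$ are rarer than gaps below $a$ by a factor $O((u/a)^3)$. By (13), the expected number of gaps below $a$ is $O(a)$.

Choosing $a=u^{2/3}$ bounds the total by $O(u^{5/3})$, and this bound passes to the limit. By the ergodic theorem, $n(u)$ exists almost surely, with $\mathbb E\,n(u)\lesssim u^{5/3}$. Hence $\sum_k2^kn(2^{-k})<\infty$ almost surely, and $n(u)=o(u)$. ∎
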